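\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator*{\esssup}{ess-sup}
\DeclareMathOperator*{\essinf}{ess-inf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}

\title{Sharp regularity estimates and continuity-preserving weights for multivariate monotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
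\small\noindent
We study the regularity of the weighted monotonic regression $f^*$ of a function $f$ on a box in $\R^d$. Schmid proved that $f^*$ is continuous if $f$ and the weight $w$ are. For every measurable weight that is bounded above and away from zero, we bound the modulus of continuity of $f^*$ in terms of that of $f$ and of a one-sided quantity, the defect of $w$ from total positivity. We prove a corresponding bound for weak derivatives, and both bounds are attained. We also prove converses. Monotonic regression never increases moduli of continuity, Lipschitz constants, or Sobolev seminorms if and only if the defect is zero. A uniform limit of grid-constant weights preserves continuity if and only if its defect tends to zero on small scales. Finally, when all coordinates are constrained, we give a dual criterion for arbitrary weights and deduce that it suffices for $w$ to be continuous at almost every point of every axis-parallel line.
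\end{abstract}

\section{Introduction}

A model fitted to data often violates monotonicity properties that the true relationship is known to have. Suppose the model is a function $f$ on a box
\[
Q=[a_1,b_1]\times\dots\times[a_d,b_d] \qquad (d\ge 2,\ a_i<b_i),
\]
and encode the prior knowledge by a signature $\sigma\in\{-1,0,1\}^d$. A function is called $\sigma$-monotonic if it increases in the coordinates with $\sigma_i=1$ and decreases in those with $\sigma_i=-1$. A standard remedy~\cite{RWD}, \cite{LD}, \cite{WLC} is to pass from $f$ to its monotonic regression
\begin{align}
f^*=p_\sigma^w(f):=\operatorname*{argmin}_{g\in K_\sigma}\int_Q|f-g|^2w\d\lambda .
\end{align}
Here $K_\sigma$ is the cone of square-integrable functions that are $\sigma$-monotonic outside a null set, and $w$ is a \emph{weight}: a Borel function with $0<\ul w\le w\le\ol w<\infty$ for some constants $\ul w,\ol w$.
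\smallskip

This paper is about how much of the regularity of $f$ survives the correction. Schmid~\cite{Sch} (Theorem~6.3), extending a univariate result of Groeneboom and Jongbloed~\cite{GJ}, showed that $f^*$ is continuous whenever $f$ and $w$ are continuous. For the unweighted $L^1$ problem, continuity had been studied in~\cite{DH}, \cite{DF}. To our knowledge, Schmid's theorem is still the strongest regularity result for $p^w_\sigma$ in several variables. It provides no modulus of continuity and no information on derivatives, and it does not say which property of $w$ is really needed.

We answer these questions in terms of the \emph{defects}
\begin{align}\label{eq:defect}
\delta_i(r):=\sup_{t,k}\ \esssup_x\ \log\frac{w(x+te_i)\,w(x+k)}{w(x)\,w(x+te_i+k)}
\qquad (r\ge0,\ i=1,\dots,d).
\end{align}
The supremum runs over all $t\in[-r,r]$ with $\sigma_it\ge0$ and all $k\ge_\sigma0$ with $k_i=0$, and $x$ runs over the points for which all four arguments lie in $Q$. (We write $x\le_\sigma x'$ if every $x_j'-x_j$ is a non-negative multiple of $\sigma_j$.) For continuous $w$ and $\sigma=(1,\dots,1)$, the defects vanish exactly if $w$ is multivariate totally positive of order two (MTP$_2$)~\cite{KR}. The paper is organized as follows.
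\smallskip

Section~2 collects basic facts on projections. Section~3 contains the core of the argument, two estimates for monotonic regression on finite grids whose constants do not depend on the size of the grid.
\smallskip

In Section~4, we pass to the limit. For every weight, every bounded measurable $f$ and every $h\in[0,\infty)^d$, we obtain our main estimate (Theorem~\ref{thm:modulus})
\begin{align}\label{eq:main-intro}
\omega(f^*,h)\le\omega(f,h)+\big(\osc f-\omega(f,h)\big)\sum_{i=1}^d\tanh\frac{\delta_i(h_i)}{4},
\end{align}
where $\omega$ is the modulus of continuity. It contains Schmid's continuity statement, makes it quantitative, and extends it to many discontinuous weights. We also bound the weak derivatives of $f^*$ (Theorem~\ref{thm:sobolev}) and give an example with equality in both estimates. A related result, with a similar passage through grid-constant data, is the preservation of continuity by unweighted $\ell^1$-anisotropic total variation denoising on planar rectangles, due to {\L}asica, Moll and Mucha~\cite{LMM}. Seminorm contraction for unweighted isotonic regression on a chain is characterized in~\cite{YB}, and a different, coordinate-by-coordinate monotonization of Lipschitz functions is studied in~\cite{FP}.
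\smallskip

In Section~5, we show that the defects vanish if and only if $p_\sigma^w$ never increases moduli of continuity. The same condition is equivalent to the corresponding property for Lipschitz constants, to that for Sobolev seminorms, and to the preservation of grid-constancy (Theorem~\ref{thm:tp}). That total positivity makes conditional expectations respect monotonicity is a classical idea~\cite{KR}, \cite{MW}, and it underlies our Lemma~\ref{lm:strip}. For smooth weights, a link between total positivity and the decrease of the Dirichlet integral under $p_\sigma^w$ is also suggested by combining~\cite{HP} with the invariance criterion of~\cite{Ou}. For results on grid-constant functions with constant weight, see~\cite{PS} (Appendix~B) and, for total variation denoising, \cite{KSS}.
\smallskip

In Section~6, we determine the weights for which every continuous $f$ has a continuous regression. Among uniform limits of grid-constant weights, a class containing all weights in the approximation and continuity theorems of~\cite{Sch}, they are exactly those with $\delta_i(r)\to0$ as $r\to0$ for all $i$ (Theorem~\ref{thm:regulated}). For arbitrary weights and $\sigma\in\{-1,1\}^d$, we obtain a criterion that is exact but less explicit. It shows that discontinuities of $w$ are harmless if they meet every axis-parallel line in a null set (Theorem~\ref{thm:lines}).
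\smallskip

Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense, $\lambda$ is Lebesgue measure in the appropriate dimension, $e_i$ is the $i$th unit vector, and $\chi_E$ is the characteristic function of $E$. We write $\norm{\cdot}_{q,w}$ and $\scprd{\cdot,\cdot}_w$ for the norms and the scalar product with weight $w$, and $\Lip$ for the Euclidean Lipschitz constant. For $g\in L^\infty(Q)$ and $h\in[0,\infty)^d$, we set
\[
\osc g:=\esssup g-\essinf g,\qquad
\omega(g,h):=\sup_{|k_1|\le h_1,\dots,|k_d|\le h_d}\ \esssup_{x\in Q\cap(Q-k)}|g(x+k)-g(x)|.
\]
For continuous $g$, these are the usual pointwise quantities. An element of $L^2(Q)$ is called continuous, Lipschitz or grid-constant if it has such a representative.

\section{Some preliminaries}

Reflecting the $i$th coordinate changes $\sigma_i$ into $-\sigma_i$ and leaves moduli and defects unchanged. In all proofs, we therefore assume $\sigma\in\{0,1\}^d$. When a direction $i$ is fixed, we write $x=(y,s)$ with $s=x_i$, and we let $Q'$ and $\sigma'$ denote the box and the signature of the remaining coordinates $y$. A pair $(s,t)$ of values of $x_i$ is called \emph{admissible} if $\sigma_i(t-s)\ge0$.

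A \emph{grid} $G=G_1\times\dots\times G_d$ on $Q$ is the set of midpoints of the cells obtained by dividing each $[a_i,b_i]$ into finitely many non-degenerate intervals. It is \emph{equidistant} if, for each $i$, these intervals have equal length. A function is \emph{$G$-constant} if it is constant on every cell.

\subsection{Projections}

We use the following known facts; see~\cite{Sch} (Propositions~2.4--2.6 and Theorem~3.2). Parts (i) and (ii), and Lemma~\ref{lm:level} below, also hold for regression on a finite grid with positive weights, with sums in place of integrals.

\begin{prop}\label{prop:known}
Let $w$ be a weight and $f\in L^2(Q)$.
\begin{itemize}
\item[(i)] An element $u\in K_\sigma$ equals $p^w_\sigma(f)$ if and only if $\scprd{f-u,u}_w=0$ and $\scprd{f-u,g}_w\le0$ for all $g\in K_\sigma$.
\item[(ii)] The map $p_\sigma^w$ is $1$-Lipschitz with respect to $\norm{\cdot}_{2,w}$. It maps $L^\infty(Q)$ into itself and is $1$-Lipschitz there with respect to $\norm{\cdot}_\infty$.
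\item[(iii)] If $G$ is equidistant and $f,w$ are $G$-constant, then $p^w_\sigma(f)$ is $G$-constant, and its values are those of the discrete regression of $f|_G$ with weight $w|_G$.
\end{itemize}
\end{prop}

The next lemma is a form of the classical level set inequalities (compare~\cite{RWD} and Corollary~5.2 of~\cite{Sch}). We include a proof because we need it for all weights.

\begin{lm}\label{lm:level}
Let $u=p^w_\sigma(f)$ and $c\in\R$, and let $\phi\in K_\sigma$ and $\psi\in K_{-\sigma}$ be bounded and non-negative. Then
\begin{align*}
\int_{\{u\le c\}}(f-c)\phi w\d\lambda&\le\int_{\{u\le c\}}(f-u)\phi w\d\lambda\le0,\\
\int_{\{u\ge c\}}(f-c)\psi w\d\lambda&\ge\int_{\{u\ge c\}}(f-u)\psi w\d\lambda\ge0.
\end{align*}
\end{lm}

\begin{proof}
We may assume $\phi\le1$. Let $\beta_\eps$ be $1$ on $(-\infty,c]$, $0$ on $[c+\eps,\infty)$, and affine in between. The map $(r,\theta)\mapsto r+\eps\beta_\eps(r)\theta$ increases in both variables on $\R\times[0,1]$. Hence $u+\eps\beta_\eps(u)\phi\in K_\sigma$, and Proposition~\ref{prop:known}(i) gives $\scprd{f-u,\beta_\eps(u)\phi}_w\le0$. Letting $\eps\to0$ proves the first line. The second follows because $p^w_{-\sigma}(-f)=-u$.
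\end{proof}

\begin{lm}\label{lm:stable}
Suppose $f_n\to f$ in $L^2(Q)$ and $w_n\to w$ almost everywhere, with $\ul w\le w_n\le\ol w$. Then $u_n:=p_\sigma^{w_n}(f_n)$ converges to $u:=p_\sigma^w(f)$ in $L^2(Q)$.
\end{lm}

\begin{proof}
We have $\scprd{f_n-u_n,u-u_n}_{w_n}\le0$ and $\scprd{f-u,u_n-u}_w\le0$. Therefore
\[
\ul w\norm{u_n-u}_2^2\le\scprd{f_n-u,u_n-u}_{w_n}\le\int_Q\big((f_n-u)w_n-(f-u)w\big)(u_n-u)\d\lambda .
\]
The first factor in the last integrand tends to $0$ in $L^2(Q)$.
\end{proof}

\subsection{Moduli of continuity and defects}

\begin{lm}\label{lm:smooth}
\begin{itemize}
\item[(i)] The $\sigma$-monotonic Lipschitz functions are dense in $K_\sigma$.
\item[(ii)] If $g\in K_\sigma$ is bounded and $\omega(g,h)\to0$ as $h\to0$, then $g$ has a continuous $\sigma$-monotonic representative.
\item[(iii)] Let $g_n,g$ be bounded functions with $g_n\to g$ in $L^2(Q)$. If $\limsup_n\omega(g_n,\theta h)\le B$ for all $\theta\in(0,1)$, then $\omega(g,h)\le B$.
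\end{itemize}
\end{lm}

\begin{proof}
For bounded $g\in K_\sigma$ and $\eps\in(0,1)$, let $g^\eps(x)$ be the mean of $g$ over the box $(1-\eps)x+\eps Q$, which contains $x$ and lies in $Q$. Then $g^\eps$ is Lipschitz and $\sigma$-monotonic, and $g^\eps\to g$ boundedly almost everywhere by Lebesgue's differentiation theorem. Together with truncation, this proves (i). By Fubini's theorem, $\norm{g^\eps-g}_\infty\le\omega(g,\eps(b-a))$, which proves (ii).

For (iii), let $|k_i|\le h_i$ for all $i$. Passing to an almost everywhere convergent subsequence gives $|g(x+\theta k)-g(x)|\le B$ for almost all $x\in Q\cap(Q-k)$. Now let $\theta\to1$ and use the continuity of translations in $L^1$.
\end{proof}

It is immediate from~\eqref{eq:defect} that $\delta_i$ is increasing and that
\begin{align}\label{eq:defect-bound}
0\le\delta_i(r)\le2\,\omega(\log w,re_i).
\end{align}
Also, the defects do not change when $w$ is multiplied by a product $w_1(x_1)\cdots w_d(x_d)$ of univariate weights. In particular, a weight with zero defects need not be continuous anywhere.

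\section{Special case of finite grids}

Throughout this section, $\sigma\in\{0,1\}^d$, $G$ is a grid, $w:G\to(0,\infty)$ and $f:G\to\R$ are given, and $u$ is the discrete $\sigma$-monotonic regression of $f$ with weight $w$. For a fixed direction $i$, we write $G=G'\times G_i$. We say that $w$ has \emph{defect at most $\delta\ge0$ on $J\subset G_i$} if
\begin{align}\label{eq:D}
w(y,t)\,w(y',s)\le\e^\delta\,w(y,s)\,w(y',t)
\end{align}
for all $y\le_{\sigma'}y'$ in $G'$ and all admissible $(s,t)\in J^2$. We start with a known comparison of the total variation distance with Hilbert's projective metric~\cite{CF} (Theorem~5.1).

\begin{lm}\label{lm:tv}
Let $\beta,\tilde\beta$ be positive functions on a finite set with $\beta\le\tilde\beta\le\e^\delta\beta$. Then the $\beta$-weighted and the $\tilde\beta$-weighted mean of any function $F$ differ by at most $(\max F-\min F)\tanh(\delta/4)$.
\end{lm}

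\begin{proof}
Normalize $\beta$ and $\tilde\beta$ to probability measures. The two log-odds of a non-empty proper subset differ by at most $\delta$. With $\Lambda(r):=\e^r/(1+\e^r)$, its two probabilities thus differ by at most
\[
\max_r\big(\Lambda(r+\delta)-\Lambda(r)\big)=\Lambda(\delta/2)-\Lambda(-\delta/2)=\tanh(\delta/4).
\]
Integrate this over the superlevel sets of $F$.
\end{proof}

The key observation is that if $f$ does not depend on $x_i$ inside a slab, then the dependence of $u$ on $x_i$ in that slab is controlled by the defect there.

\begin{lm}\label{lm:strip}
Let $J\subset G_i$ consist of consecutive points. Suppose that $w$ has defect at most $\delta$ on $J$ and that $f(y,s)=F(y)$ for all $(y,s)\in G'\times J$. Then
\[
|u(y_0,t_0)-u(y_0,s_0)|\le(\max F-\min F)\tanh(\delta/4)\qquad(y_0\in G',\ s_0,t_0\in J).
\]
\end{lm}

\begin{proof}
We may assume $c:=u(y_0,s_0)<c':=u(y_0,t_0)$. For $y\in G'$, put
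\[
S(y):=\{s\in G_i: s_0\le_{\sigma_i}s,\ u(y,s)\le c\},\qquad
T(y):=\{t\in G_i: t\le_{\sigma_i}t_0,\ u(y,t)\ge c'\}.
\]
As $y$ increases, $S(y)$ shrinks and $T(y)$ grows. Let $A$ be the set of those $y$ for which both sets are non-empty, so that $y_0\in A$. Let $y\in A$, $s\in S(y)$ and $t\in T(y)$. If $\sigma_i=1$, then $s_0\le s<t\le t_0$, and if $\sigma_i=0$, then $(s,t)=(s_0,t_0)$. In both cases, $(s,t)$ is an admissible pair in $J^2$. On $A$, define the positive functions
\[
\alpha(y):=\sum_{s\in S(y)}w(y,s),\qquad\beta(y):=\sum_{t\in T(y)}w(y,t).
\]

We first show that $\beta/\alpha$ is nearly monotonic. For $y\le_{\sigma'}y'$ in $A$, we sum~\eqref{eq:D} over $s\in S(y')\subset S(y)$ and $t\in T(y)\subset T(y')$ and obtain
\[
\beta(y)\alpha(y')\le\e^\delta\alpha(y)\beta(y').
\]
Define $R(y):=\max\{\beta(z)/\alpha(z):z\in A,\ z\le_{\sigma'}y\}$ for $y\in G'$, with $\max\emptyset:=0$. Then $R$ is $\sigma'$-monotonic, $R(y)>0$ implies $T(y)\ne\emptyset$, and
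\begin{align}\label{eq:R}
\beta\le R\alpha\le\e^\delta\beta\qquad\text{on }A.
\end{align}

Next, we apply Lemma~\ref{lm:level} at the levels $c$ and $c'$, respectively, with
\[
\phi(y,s):=R(y)\chi_{\{s_0\le_{\sigma_i}s\}},\qquad
\psi(y,t):=\chi_{\{S(y)\ne\emptyset\}}\chi_{\{t\le_{\sigma_i}t_0\}}.
\]
Only points of $A\times J$ contribute to the two sums, and we get
\[
\sum_{y\in A}(F(y)-c)R(y)\alpha(y)\le0\le\sum_{y\in A}(F(y)-c')\beta(y).
\]
Thus the $R\alpha$-weighted mean of $F$ over $A$ is at most $c$, while the $\beta$-weighted mean is at least $c'$. By~\eqref{eq:R} and Lemma~\ref{lm:tv}, the claim follows.
\end{proof}

Contractivity in the maximum norm now removes the assumption on $f$ and lets us treat all directions at once.

\begin{prop}\label{prop:box}
For each $i$, let $J_i\subset G_i$ consist of consecutive points, and let $w$ have defect at most $\gamma_i$ on $J_i$. Write $x\sim x'$ if, for each $i$, either $x_i=x_i'$ or $x_i,x_i'\in J_i$. Suppose that $m\le f\le M$, that $0\le\omega\le M-m$, and that $|f(x)-f(x')|\le\omega$ whenever $x\sim x'$. Then
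\[
|u(x)-u(x')|\le\omega+(M-m-\omega)\sum_{i=1}^d\tanh(\gamma_i/4)\qquad(x,x'\in J_1\times\dots\times J_d).
\]
\end{prop}

\begin{proof}
On each equivalence class of $\sim$, the values of $f$ lie in a subinterval of $[m,M]$ of length $\omega$. Let $\tilde f$ be equal, on that class, to the midpoint of this subinterval. Then
\[
|f-\tilde f|\le\omega/2,\qquad m+\omega/2\le\tilde f\le M-\omega/2,
\]
and $\tilde f$ does not depend on $x_i$ in the slab $\{x_i\in J_i\}$. Let $\tilde u$ be the regression of $\tilde f$. Changing one coordinate at a time and using Lemma~\ref{lm:strip}, we find
\[
|\tilde u(x)-\tilde u(x')|\le(M-m-\omega)\sum_{i=1}^d\tanh(\gamma_i/4).
\]
Finally, $|u-\tilde u|\le\omega/2$ by Proposition~\ref{prop:known}(ii).
\end{proof}

Our second estimate controls the distribution of the increments of $u$.

\begin{prop}\label{prop:edge}
Let $(s,t)$ be an admissible pair of neighboring points of $G_i$, and let $w$ have defect at most $\delta$ on $\{s,t\}$. Write $\Delta g(y):=g(y,t)-g(y,s)$, and let $A:=\{y\in G':\Delta u(y)>c\}$ with $c\ge0$. Then
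\[
\sum_{y\in A}\Delta u(y)\,w(y,t)\le\sum_{y\in A}\Big(\Delta f(y)+(\e^{\delta/2}-1)\,|f-u|(y,s)\Big)w(y,t).
\]
\end{prop}

\begin{proof}
Call $\zeta:G\to\R$ \emph{feasible} if $\zeta(x)\le\zeta(x')$ whenever $x\le_\sigma x'$ and $u(x)=u(x')$. In that case, $u+\eps\zeta$ is $\sigma$-monotonic for small $\eps>0$, and so $\scprd{f-u,\zeta}_w\le0$.

Let $\rho(y):=w(y,t)/w(y,s)$ and $R(y):=\e^{-\delta/2}\max_{z\le_{\sigma'}y}\rho(z)$. Then $R$ is positive and $\sigma'$-monotonic, and $\e^{-\delta/2}\le R/\rho\le\e^{\delta/2}$ by~\eqref{eq:D}. We claim that
\[
\zeta_1:=R\,\chi_{A\times\{s\}}\qquad\text{and}\qquad\zeta_2:=-\chi_{A\times\{t\}}
\]
are feasible. Let $x=(y,r)\le_\sigma x'=(y',r')$ with $u(x)=u(x')$.

Suppose $x\in A\times\{s\}$. If $r'\ne s$, then $\sigma_i=1$ and $r'\ge t$, which gives the contradiction $u(x')\ge u(y,t)>u(x)$. So $r'=s$ and $\Delta u(y')\ge\Delta u(y)$. Hence $x'\in A\times\{s\}$, and $\zeta_1$ is feasible.

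Suppose $x'\in A\times\{t\}$. If $r\ne t$, then $\sigma_i=1$ and $r\le s$, which gives the contradiction $u(x)\le u(y',s)<u(x')$. So $r=t$ and $\Delta u(y)\ge\Delta u(y')$. Hence $x\in A\times\{t\}$, and $\zeta_2$ is feasible.

The inequality $\scprd{f-u,\zeta_1+\zeta_2}_w\le0$ reads
\[
\sum_{y\in A}\Big(\Delta u(y)-\Delta f(y)+\Big(\frac{R(y)}{\rho(y)}-1\Big)(f-u)(y,s)\Big)w(y,t)\le0 .
\]
Since $|R/\rho-1|\le\e^{\delta/2}-1$, the proposition follows.
\end{proof}

\section{Regularity of monotonic regression functions}

We now transfer the two discrete estimates to $Q$. The weight is discretized by geometric means, because these do not increase the defect. Let $G^n$ be the equidistant grid with $n$ intervals in each direction, let $E_n$ replace a function by its Lebesgue means over the cells of $G^n$, and set
\begin{align}\label{eq:discr}
f_n:=E_nf,\qquad w_n:=\exp(E_n\log w),\qquad u_n:=p_\sigma^{w_n}(f_n).
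\end{align}
By Proposition~\ref{prop:known}(iii), the results of Section~3 apply to the restrictions of these functions to $G^n$.

\begin{lm}\label{lm:discr}
Let $f\in L^2(Q)$. Then $w_n\to w$ almost everywhere, and $f_n\to f$ and $u_n\to f^*$ in $L^2(Q)$. Moreover, $w_n|_{G^n}$ has defect at most $\delta_i(r)$ on every $J\subset G^n_i$ of diameter at most $r$.
\end{lm}

\begin{proof}
The convergence of $f_n$ and $w_n$ is standard, and that of $u_n$ follows from Lemma~\ref{lm:stable}. Up to null sets, the cells are translates of each other. So~\eqref{eq:D} follows by averaging the logarithm in~\eqref{eq:defect} over the points $x$ in the cell of $(y,s)$.
\end{proof}

\subsection{Estimate of the modulus of continuity}

\begin{thm}\label{thm:modulus}
Let $\sigma\in\{-1,0,1\}^d$, let $w$ be any weight, and let $f\in L^\infty(Q)$. Then $f^*=p^w_\sigma(f)$ satisfies
\begin{align}\label{eq:main}
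\omega(f^*,h)\le\omega(f,h)+\big(\osc f-\omega(f,h)\big)\sum_{i=1}^d\tanh\frac{\delta_i(h_i)}4\qquad(h\in[0,\infty)^d).
\end{align}
In particular, if $f$ is continuous and $\delta_i(r)\to0$ as $r\to0$ for all $i$, then $f^*$ has a continuous $\sigma$-monotonic representative.
\end{thm}

\begin{proof}
Let $B$ be the right-hand side of~\eqref{eq:main}. The values of $f_n$ lie between $\essinf f$ and $\esssup f$. They differ by at most $\omega(f,h)$ at any two grid points $x,x'$ with $|x_i-x_i'|\le h_i$ for all $i$. Given two such points, let $J_i$ consist of the points of $G_i^n$ from $x_i$ to $x_i'$. Proposition~\ref{prop:box} and Lemma~\ref{lm:discr} give $|u_n(x)-u_n(x')|\le B$.

Fix $\theta\in(0,1)$. For large $n$, if the $i$th coordinates of two points of $Q$ differ by at most $\theta h_i$, then those of their cell midpoints differ by at most $h_i$. This is also true if $h_i=0$. Hence $\omega(u_n,\theta h)\le B$ for large $n$, and Lemma~\ref{lm:smooth}(iii) yields~\eqref{eq:main}. The last assertion follows from Lemma~\ref{lm:smooth}(ii).
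\end{proof}

By~\eqref{eq:defect-bound}, we have in particular
\begin{align}
\omega(f^*,h)\le\omega(f,h)+\frac{\osc f}{2}\sum_{i=1}^d\omega(\log w,h_ie_i).
\end{align}
So $f^*$ is continuous, H\"older continuous of a given order, or Lipschitz continuous whenever $f$ and $w$ are.

For $\sigma\in\{-1,1\}^d$, the averaging formula of~\cite{Sch} (Theorem~6.3) also carries over to every situation in which $f^*$ is continuous:
\[
f^*(x)=\inf_L\sup_U\frac{\int_{L\cap U}fw\d\lambda}{\int_{L\cap U}w\d\lambda}=\sup_U\inf_L\frac{\int_{L\cap U}fw\d\lambda}{\int_{L\cap U}w\d\lambda},
\]
where $L$ and $U$ run over the relatively open lower and upper sets containing $x$. Indeed, take $L=\{f^*<c\}$ with $c>f^*(x)$. Lemma~\ref{lm:level}, with $\phi=\chi_U$ and levels increasing to $c$, shows that the inf-sup is at most $c$, and hence at most $f^*(x)$. Symmetrically, the sup-inf is at least $f^*(x)$, and it never exceeds the inf-sup.

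\subsection{Estimate of the weak derivatives}

\begin{thm}\label{thm:sobolev}
Fix $i$ and suppose that $\delta_i(r)\le\kappa r$ for all $r\ge0$. Let $f\in L^2(Q)$ have a weak derivative $\partial_if\in L^1(Q)$. Then $\partial_if^*\in L^1(Q)$, and
\begin{align}\label{eq:sobolev}
\int_Q\Phi\big(|\partial_if^*|\big)w\d\lambda\le\int_Q\Phi\Big(|\partial_if|+\frac\kappa2|f-f^*|\Big)w\d\lambda
\end{align}
for every increasing convex $\Phi:[0,\infty)\to[0,\infty)$. In particular,
\begin{align}\label{eq:sobolev-q}
\norm{\partial_if^*}_{q,w}\le\norm{\partial_if}_{q,w}+\frac\kappa2\norm{f-f^*}_{q,w}\qquad(1\le q\le\infty).
\end{align}
\end{thm}

\begin{proof}
We first write down a discrete version of the estimate. Let $\eta:=(b_i-a_i)/n$. If $x_i<b_i-\eta$, put $D_ng(x):=(g(x+\eta e_i)-g(x))/\eta$, and label the two points $x$ and $x+\eta e_i$ as $x^-,x^+$ in such a way that $u_n(x^-)\le u_n(x^+)$, with $x^-=x$ in case of a tie. For all other $x\in Q$, put $D_ng(x):=0$ and $x^\pm:=x$. Define
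\[
W_n(x):=w_n(x^+),\qquad B_n(x):=|D_nf_n(x)|+\frac{\e^{\kappa\eta/2}-1}{\eta}\,|f_n-u_n|(x^-).
\]
Apply Proposition~\ref{prop:edge} with $\delta=\kappa\eta$ and threshold $c\eta$, and sum over all admissible pairs of neighbors. Each pair of adjacent cells on which $u_n$ differs by more than $c\eta$ occurs exactly once, and we obtain
\begin{align}\label{eq:discrete-sobolev}
\int_Q(|D_nu_n|-c)^+W_n\d\lambda\le\int_Q(B_n-c)^+W_n\d\lambda\qquad(c\ge0).
\end{align}

Next, we let $n\to\infty$. We have $D_nf_n=E_nD_nf\to\partial_if$ in $L^1(Q)$. By Lemma~\ref{lm:discr} and the continuity of translations, it follows that
\[
B_n\to B:=|\partial_if|+\tfrac\kappa2|f-f^*|\qquad\text{and}\qquad W_n\to w\qquad\text{in }L^1(Q).
\]
Since $\ul w\le W_n\le\ol w$, the right-hand side of~\eqref{eq:discrete-sobolev} tends to $0$ as $c\to\infty$, uniformly in $n$. So $(D_nu_n)$ is uniformly integrable and has a subsequence that converges weakly in $L^1(Q)$. Summation by parts against test functions identifies the limit as $\partial_if^*$. By uniform integrability, replacing $W_n$ by $w$ changes both sides of~\eqref{eq:discrete-sobolev} by $o(1)$. Weak lower semicontinuity of convex integrals now gives
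\[
\int_Q(|\partial_if^*|-c)^+w\d\lambda\le\int_Q(B-c)^+w\d\lambda\qquad(c\ge0).
\]

Finally, $\Phi(r)=\Phi(0)+\int_{[0,\infty)}(r-c)^+\d\nu(c)$ for some measure $\nu\ge0$, and~\eqref{eq:sobolev} follows. The choice $\Phi(r)=r^q$ gives~\eqref{eq:sobolev-q} for finite $q$, and $q\to\infty$ gives the remaining case.
\end{proof}

Lemma~\ref{lm:level} with $\phi=\psi=1$ gives $\int(|f^*|-c)^+w\d\lambda\le\int(|f|-c)^+w\d\lambda$ for $c\ge0$, and hence $\norm{f^*}_{q,w}\le\norm{f}_{q,w}$. So, for every Lipschitz weight and every $q\in[1,\infty]$, the operator $p_\sigma^w$ maps $W^{1,q}\cap L^2$ into itself.

\subsection{Sharpness of the estimates}

Let $Q=[-1,1]^2$ and $\sigma=(1,1)$. Let $g$ be decreasing and $m,\beta$ increasing on $[-1,1]$, and put
\[
f(x):=g(x_1)+m(x_2),\qquad w(x):=\e^{\beta(x_2)g(x_1)},\qquad\Lambda_g(r):=\frac{\int_{-1}^1g\,\e^{rg}\d\lambda}{\int_{-1}^1\e^{rg}\d\lambda}.
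\]
Then
\begin{align}\label{eq:example}
f^*(x)=\Lambda_g(\beta(x_2))+m(x_2).
\end{align}
Indeed, $\Lambda_g'$ is a variance, so the right-hand side $u$ is $\sigma$-monotonic. On each horizontal line, $u$ is constant and $f-u$ is decreasing with $w$-weighted mean zero. Chebyshev's integral inequality on these lines verifies the conditions of Proposition~\ref{prop:known}(i).

Now let $\kappa,B\ge0$ and $r\in(0,2]$. Take $g=\chi_{[-1,0)}$ and $\beta(s)=\kappa s$, and let $m$ rise linearly from $0$ to $B$ on $[-r/2,r/2]$ and be constant on either side. Then $\Lambda_g$ is the logistic function $\Lambda$ from the proof of Lemma~\ref{lm:tv}. For $h=(0,r)$, we have
\[
\osc f=1+B,\qquad\omega(f,h)=B,\qquad\delta_2(r)=\kappa r,\qquad\omega(f^*,h)=B+\tanh(\kappa r/4).
\]
So equality holds in~\eqref{eq:main}. For $B=0$, the weighted mean of $|f-f^*|$ over a horizontal line is $2f^*(1-f^*)$, while $\partial_2f^*=\kappa f^*(1-f^*)$. So equality also holds in~\eqref{eq:sobolev-q} with $q=1$, and the constant $\kappa/2$ cannot be lowered.

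Approximating $g$ by continuous decreasing functions with range $[0,1]$ leaves the right-hand side of~\eqref{eq:main} unchanged. By Lemmas~\ref{lm:stable} and~\ref{lm:smooth}(iii), the bound is therefore optimal for such $h$ even among continuous $f$ and $w$. Finally, take $g(s)=-s$ and $m=0$, and let $\beta$ be a Cantor function. Then $f$ is linear and $w$ is continuous, but $f^*\notin W^{1,1}$ by~\eqref{eq:example}. So the hypothesis on $\delta_i$ in Theorem~\ref{thm:sobolev} cannot be replaced by continuity of $w$.

\section{Characterization of the weights that preserve moduli of continuity}

If the defects vanish, the error terms in Section~4 disappear. Here we show that this happens for no other weights. Two lemmas prepare the proof. The first recovers a monotonic ratio of weights from an ordering of regressions.

\begin{lm}\label{lm:ratio}
Let $w_1,w_2$ be weights on a box of any dimension. If $p_\sigma^{w_2}(g)\le p_\sigma^{w_1}(g)$ for all $g$ in a dense subset of $L^2$, then $w_2/w_1\in K_\sigma$.
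\end{lm}

\begin{proof}
By continuity, the inequality holds for all $g\in L^2$. Let $\rho:=w_2/w_1$ and $g:=\rho-p_\sigma^{w_1}(\rho)$. By Proposition~\ref{prop:known}(i), we have $p_\sigma^{w_1}(g)=0$, and thus $p_\sigma^{w_2}(g)\le0$. The same proposition, tested with the constants $\pm1$, shows that regression preserves weighted integrals. Hence
\[
\norm{g}_{2,w_1}^2=\scprd{g,\rho}_{w_1}=\int gw_2\d\lambda=\int p_\sigma^{w_2}(g)\,w_2\d\lambda\le0 ,
\]
so that $\rho=p^{w_1}_\sigma(\rho)\in K_\sigma$.
\end{proof}

The second lemma says that a steep slope in one direction decouples the slices.

\begin{lm}\label{lm:slices}
Let $\sigma_i\in\{0,1\}$, let $g\in L^2(Q')$, and put $f_M(y,s):=g(y)+Ms$. As $M\to\infty$, the functions $v_M:=p^w_\sigma(f_M)-Mx_i$ converge in $L^2(Q)$ to a function $v$ with
\[
v(\cdot,s)=p_{\sigma'}^{w(\cdot,s)}(g)\qquad\text{for almost all }s.
\]
\end{lm}

\begin{proof}
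Let $\tau$ be $\sigma$ with the $i$th entry replaced by $0$. Regard $g$ as a function on $Q$, and put $v:=p_\tau^w(g)$. The function $v_M$ is the point of $K_\sigma-Mx_i\subset K_\tau$ nearest to $g$. Every $\tau$-monotonic Lipschitz function lies in $K_\sigma-Mx_i$ for all large $M$. So $\norm{g-v_M}_{2,w}\to\norm{g-v}_{2,w}$ by Lemma~\ref{lm:smooth}(i), and Proposition~\ref{prop:known}(i) gives
\[
\norm{v_M-v}_{2,w}^2\le\norm{g-v_M}_{2,w}^2-\norm{g-v}_{2,w}^2\longrightarrow0 .
\]

For a Borel set $E\subset[a_i,b_i]$ and $m\in K_{\sigma'}$, the functions $\chi_E(s)m(y)$, $\chi_E(s)v$ and $(1-\chi_E(s))v$ belong to $K_\tau$. Hence $\scprd{g-v,\chi_Em}_w\le0$ and $\scprd{g-v,\chi_Ev}_w=0$. Let $E$ vary, and let $m$ run through a countable dense subset of $K_{\sigma'}$. For almost all $s$, we find that $v(\cdot,s)\in K_{\sigma'}$ satisfies the conditions of Proposition~\ref{prop:known}(i) on $Q'$ with weight $w(\cdot,s)$.
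\end{proof}

\begin{thm}\label{thm:tp}
For every $\sigma\in\{-1,0,1\}^d$ and every weight $w$, the following are equivalent.
\begin{itemize}
\item[(i)] $\delta_i(r)=0$ for all $i$ and $r$.
\item[(ii)] For every grid $G$, equidistant or not, $f^*$ is $G$-constant whenever $f$ is.
\item[(iii)] $\omega(f^*,h)\le\omega(f,h)$ for all $f\in C(Q)$ and all $h$.
\item[(iv)] $\Lip f^*\le\Lip f$ for all Lipschitz functions $f$.
\item[(v)] For all $q\in[1,\infty]$ and $f\in W^{1,q}\cap L^2$, one has $f^*\in W^{1,q}$ and $\norm{\partial_if^*}_{q,w}\le\norm{\partial_if}_{q,w}$ for all $i$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:sobolev} and the remark after it show that (i) implies (v), and (iii) clearly implies (iv). Three implications remain.
\smallskip

First, (i) implies (ii). Let $f$ be $G$-constant, and let $I$ be the interior of one of the intervals of $G$ in direction $i$. Apply Lemma~\ref{lm:strip} with $\delta=0$ to the approximations~\eqref{eq:discr}, taking for $J$ the points of $G^n_i$ whose intervals lie in $I$. In the limit, we get $\partial_if^*=0$ in the interior of the slab $\{x_i\in I\}$. As $i$ and $I$ are arbitrary, $f^*$ is almost everywhere constant on each cell of $G$.
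\smallskip

Second, (ii) implies (iii). Let $h_i'>h_i$ for all $i$. Every non-degenerate box in $Q$ with edge lengths at most $h_1',\dots,h_d'$ is, up to its boundary, a cell of a grid $G$ all of whose cells obey these bounds. The function $f$ is uniformly within $\omega(f,h')/2$ of a $G$-constant function. By (ii) and Proposition~\ref{prop:known}(ii), so is $f^*$. The essential oscillation of $f^*$ on the box is thus at most $\omega(f,h')$. There is a countable family of such boxes such that any $x,x'\in Q$ with $|x_i-x_i'|\le h_i$ for all $i$ lie in a common member. Hence $\omega(f^*,h)\le\omega(f,h')$. Now let $h'\to h$ and use the uniform continuity of $f$.
\smallskip

Third, each of (iv) and (v) implies (i). Fix $i$, let $g$ be Lipschitz on $Q'$, and use the notation of Lemma~\ref{lm:slices}. Both (iv) and the case $q=\infty$ of (v) give
\[
\partial_iv_M\le\big(M^2+(\Lip g)^2\big)^{1/2}-M\longrightarrow0\qquad(M\to\infty).
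\]
So $v$ is essentially decreasing in $x_i$. In other words,
\[
p_{\sigma'}^{w(\cdot,t)}(g)\le p_{\sigma'}^{w(\cdot,s)}(g)\qquad\text{for almost all }s<t.
\]
Let $g$ run through a countable set of Lipschitz functions that is dense in $L^2(Q')$. By Lemma~\ref{lm:ratio}, $w(\cdot,t)/w(\cdot,s)\in K_{\sigma'}$ for almost all $s<t$. If $\sigma_i=0$, reflecting $x_i$ gives the same for almost all $s>t$. So, for each $k$, the logarithm in~\eqref{eq:defect} is non-positive for almost all $(x,t)$ with $\sigma_it\ge0$. By the continuity of translations in $L^1$, it is non-positive for every such $t$ and almost all $x$. This is (i).
\end{proof}

Condition (i) holds for all product weights and all signatures. For $\sigma=(1,\dots,1)$, it holds for all MTP$_2$ weights, for instance for Gaussian densities whose inverse covariance matrix has no positive off-diagonal entries.

The theorem also strengthens the approximation results of~\cite{Sch}, whose error bounds (Theorems~4.4 and~4.7 there) assume a dyadically grid-constant weight. Suppose (i) holds and $f\in C(Q)$. Let $G$ be any grid with edge lengths at most $h_1,\dots,h_d$, and let $f_G$ consist of the $w$-weighted cell means of $f$. By (ii), $p_\sigma^w(f_G)$ is $G$-constant. It is therefore given exactly by the discrete regression with the cell masses $\int_Cw\d\lambda$ as weights, and
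\[
\norm{p_\sigma^w(f_G)-f^*}_\infty\le\norm{f_G-f}_\infty\le\omega(f,h).
\]
No regularity of $w$ enters this bound.

\section{Characterization of the weights that preserve continuity}

We say that $w$ \emph{preserves continuity} if $p_\sigma^w(f)$ is continuous for all $f\in C(Q)$. Theorem~\ref{thm:modulus} gives a sufficient condition. We first show that it is also necessary within a natural class of weights, and then turn to arbitrary weights.

\subsection{Case of regulated weights}

Call a weight \emph{regulated} if it is a uniform limit of grid-constant functions. Continuous weights are regulated, and so, up to null sets, are all weights in the class $S^\infty(Q,(0,\infty))$ of~\cite{Sch}. For a regulated weight and a fixed direction $i$, the map $s\mapsto w(\cdot,s)$ is a uniform limit of step functions. With respect to the supremum norm on $Q'$, it therefore has one-sided limits everywhere and at most countably many discontinuities. We define its \emph{jumps} by
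\[
j_{i,t}:=\log w(\cdot,t+)-\log w(\cdot,t-)\qquad(a_i<t<b_i).
\]

\begin{thm}\label{thm:regulated}
For every $\sigma\in\{-1,0,1\}^d$ and every regulated weight $w$, the following are equivalent.
\begin{itemize}
\item[(i)] $w$ preserves continuity.
\item[(ii)] $p^w_\sigma(f)$ is continuous for every polynomial $f$.
\item[(iii)] $\eps j_{i,t}\in K_{\sigma'}$ for all $i$, all $t\in(a_i,b_i)$, and all signs $\eps\in\{-1,1\}$ with $\eps\sigma_i\ge0$.
\item[(iv)] $\delta_i(r)\to0$ as $r\to0$ for all $i$.
\end{itemize}
\end{thm}

\begin{proof}
Conditions (i) and (ii) are equivalent by the Weierstrass theorem and Proposition~\ref{prop:known}(ii), and (iv) implies (i) by Theorem~\ref{thm:modulus}.
\smallskip

We show that (iii) implies (iv). Suppose that $\delta_i(r)>\gamma>0$ for all $r>0$. By Fubini's theorem, there are admissible pairs $(s_n,t_n)$ of continuity points of $s\mapsto w(\cdot,s)$ with $t_n-s_n\to0$, and vectors $k_n\ge_{\sigma'}0$, such that $\rho_n:=\log w(\cdot,t_n)-\log w(\cdot,s_n)$ satisfies
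\[
\rho_n(y)-\rho_n(y+k_n)>\gamma
\]
on a set of positive measure. Along a subsequence, $s_n$ and $t_n$ converge to a common point $t$, each from a fixed side. Then $\rho_n$ converges uniformly to a function $\rho$ that is either $0$ or $\eps j_{i,t}$ with $\eps\sigma_i\ge0$. By (iii), $\rho\in K_{\sigma'}$. Hence $\gamma\le2\norm{\rho_n-\rho}_\infty\to0$, a contradiction.
\smallskip

It remains to show that (i) implies (iii). Suppose (iii) fails. After a reflection, we may assume that $\eps=1$ and $\sigma_i\in\{0,1\}$. So $w_\pm:=w(\cdot,t\pm)$ satisfy $w_+/w_-\notin K_{\sigma'}$. By Lemma~\ref{lm:ratio}, there are $g\in C(Q')$ and $c<c'$ such that the sets
\[
L:=\{p_{\sigma'}^{w_-}(g)\le c\}\qquad\text{and}\qquad U:=\{p_{\sigma'}^{w_+}(g)\ge c'\}
\]
intersect in a set of positive measure. Put $\gamma:=(c'-c)/3$ and $f(y,s):=g(y)+M(s-t)$. We claim that, for large $M$,
\begin{align}\label{eq:jump}
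f^*>c'-\gamma\ \text{ a.e.\ on }U\times(t,b_i],\qquad f^*<c+\gamma\ \text{ a.e.\ on }L\times[a_i,t).
\end{align}
Choose $\eta>0$ such that $\norm{g-c'}_\infty\norm{w(\cdot,s)-w_+}_\infty\le\gamma\ul w/2$ for $t<s<t+\eta$, and let $M\eta\ge\norm{g-c'}_\infty$. Let $E:=\{f^*\le c'-\gamma\}\cap(U\times(t,b_i])$, with slices $E_s\subset Q'$. Lemma~\ref{lm:level} on $Q$, with $\phi=\chi_{U\times(t,b_i]}$, gives
\begin{align}\label{eq:E}
\int_E(f-c'+\gamma)w\d\lambda\le0 .
\end{align}
For almost all $s>t$, Lemma~\ref{lm:level} on $Q'$, with $\psi=\chi_{\{f^*(\cdot,s)\le c'-\gamma\}}$, gives $\int_{E_s}(g-c')w_+\d\lambda\ge0$. If $s<t+\eta$, the choice of $\eta$ then yields
\[
\int_{E_s}\big(f(\cdot,s)-c'+\gamma\big)w(\cdot,s)\d\lambda\ge\frac{\gamma\ul w}{2}\lambda(E_s).
\]
The same bound holds for $s\ge t+\eta$, where $f\ge c'$. Integrating in $s$ and comparing with~\eqref{eq:E}, we get $\lambda(E)=0$. This proves the first half of~\eqref{eq:jump}, and the second half is symmetric.

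By~\eqref{eq:jump}, a continuous representative of $f^*$ would satisfy $c'-\gamma\le f^*(y,t)\le c+\gamma$ for almost all $y\in L\cap U$. This is impossible, so (i) fails.
\end{proof}

For a grid-constant weight, any difference $\log w(\cdot,t)-\log w(\cdot,s)$ between continuity points $s<t$ is a sum of jumps, so (iii) is equivalent to the vanishing of the defects. For such a weight, $p_\sigma^w$ either increases no modulus of continuity or maps some polynomial to a discontinuous function. For example, let $\sigma=(1,1)$, and let $w$ take the value $w_{kl}$ on the $(k,l)$ cell of a $2\times2$ grid. Then $w$ preserves continuity if and only if $w_{11}w_{22}\ge w_{12}w_{21}$.

\subsection{Case of general weights}

In this subsection, $\sigma\in\{-1,1\}^d$, and after reflections $\sigma=(1,\dots,1)$. A subset of $Q$ is an \emph{upper set} if its characteristic function is $\sigma$-monotonic, and a \emph{lower set} if its complement is an upper set. The boundary of such a set is null, since inside the interior of $Q$ it meets each line in direction $(1,\dots,1)$ at most once.

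A \emph{touching pair} consists of a lower set $L$ and an upper set $U$, each the closure of its interior, such that $L\cap U$ is a non-empty null set. Let $\mathcal P^-(L)$ be the weak closure of the set of probability measures of the form $\phi\chi_Lw\cdot\lambda$ with bounded non-negative $\phi\in K_\sigma$. Define $\mathcal P^+(U)$ in the same way from the measures $\psi\chi_Uw\cdot\lambda$ with $\psi\in K_{-\sigma}$. Both sets are non-empty, convex and weakly compact.

\begin{prop}\label{prop:dual}
A weight $w$ preserves continuity if and only if $\mathcal P^-(L)\cap\mathcal P^+(U)\ne\emptyset$ for every touching pair $(L,U)$.
\end{prop}

\begin{proof}
By the Hahn--Banach theorem, the two sets are disjoint exactly if there are $f\in C(Q)$ and $c<c'$ with
\begin{align}\label{eq:sep}
\int f\d P\le c\quad(P\in\mathcal P^-(L)),\qquad\int f\d P\ge c'\quad(P\in\mathcal P^+(U)).
\end{align}
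Suppose~\eqref{eq:sep} holds for a touching pair, and let $\eps>0$. If $L\cap\{f^*\ge c+\eps\}$ had positive measure, then the weighted mean of $f$ over this set would be at most $c$ by~\eqref{eq:sep}, and at least $c+\eps$ by Lemma~\ref{lm:level} with $\psi=\chi_L$. So $f^*\le c$ almost everywhere on $L$. Likewise, $f^*\ge c'$ almost everywhere on $U$. No representative of $f^*$ is then continuous at a point of $L\cap U$.

Conversely, suppose that $f$ is continuous and $f^*$ is not. Let $N\supset\partial Q$ be a null set outside which $f^*$ is monotonic. Let $L_c$ be the closure of the union of the boxes $\{x'\in Q:x'\le_\sigma x\}$ over all $x\in\{f^*\le c\}\setminus N$. This is a lower set, it is the closure of its interior, and it differs from $\{f^*\le c\}$ by a null set. Define $U_c$ analogously from $\{f^*\ge c\}$.

Assume that $L_c\cap U_{c'}=\emptyset$ for all $c<c'$, and let $\eps>0$. There are only finitely many $c\in\eps\Z$ for which both $L_c$ and $U_{c+\eps}$ are non-empty, and for each of them the two compact sets have positive distance. Hence $\omega(f^*,h)\le2\eps$ for small $h$, and $f^*$ is continuous by Lemma~\ref{lm:smooth}(ii), contrary to assumption. So some $(L_c,U_{c'})$ with $c<c'$ is a touching pair. By Lemma~\ref{lm:level}, it satisfies~\eqref{eq:sep}.
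\end{proof}

To use this criterion, we look for a common measure on a flat piece of $L\cap U$ of maximal dimension.

\begin{thm}\label{thm:lines}
Let $\sigma\in\{-1,1\}^d$. Suppose that the set of discontinuity points of the weight $w:Q\to(0,\infty)$ meets every axis-parallel line in a set of one-dimensional measure zero. Then $w$ preserves continuity.
\end{thm}

\begin{proof}
Let $(L,U)$ be a touching pair. Choose $x\le_\sigma x'$ in $L\cap U$ such that $I:=\{i:x_i<x_i'\}$ has maximal cardinality. The box between $x$ and $x'$ lies in the null set $L\cap U$, so $I\ne\{1,\dots,d\}$. Write points as $(y,z)$, where $y$ now collects the coordinates in $I$, and let $z^0$ be the common $z$-part of $x$ and $x'$. For $\eta\ge0$, put
\[
S_\eta(y):=\{z:(y,z)\in L\text{ and }z_j\ge z^0_j-\eta\text{ for all }j\notin I\}.
\]
These compact sets shrink as $y$ increases, and they decrease to $S_0(y)$ as $\eta\to0$.
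\smallskip

Suppose first that $I=\emptyset$, so that there is no variable $y$. Then $S_0\subset L\cap U$, and maximality gives $S_0=\{x\}$. For $\eta>0$, the set $S_\eta$ has positive measure. The normalized restrictions of $w\cdot\lambda$ to $S_\eta$ belong to $\mathcal P^-(L)$ and converge to the point mass at $x$. By symmetry, this point mass also lies in $\mathcal P^+(U)$.
\smallskip

Now let $I\ne\emptyset$. Put
\[
L^0:=\{y:(y,z^0)\in L\},\qquad U^0:=\{y:(y,z^0)\in U\},\qquad A:=L^0\cap U^0.
\]
The set $A\subset\R^I$ has non-empty interior and null boundary. If $y\notin L^0$, then $S_0(y)=\emptyset$, so $S_\eta(y)=\emptyset$ for small $\eta$. If $y$ is an interior point of $A$, we claim that
\begin{align}\label{eq:S}
S_0(y)=\{z^0\}\qquad\text{and}\qquad\lambda(S_\eta(y))>0\quad(\eta>0).
\end{align}
Pick $y^\pm\in A$ with $y_i^-<y_i<y_i^+$ for all $i\in I$. If $z\in S_0(y)$ were different from $z^0$, then $(y^-,z^0)\le_\sigma(y,z)$ would be two points of $L\cap U$ differing in more than $|I|$ coordinates. This proves the first claim. Moreover, there are interior points $(\tilde y,\tilde z)$ of $L$ arbitrarily close to $(y^+,z^0)$. As $L$ is a lower set, $S_\eta(y)$ contains a neighborhood of such a $\tilde z$. This proves the second claim.

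With $1/0:=\infty$, the functions
\[
\phi_{\eta,N}(y,z):=\chi_{U^0}(y)\,\min\Big\{N,\frac1{\lambda(S_\eta(y))}\Big\}\prod_{j\notin I}\chi_{\{z_j\ge z_j^0-\eta\}}
\]
are bounded, non-negative and $\sigma$-monotonic. For $F\in C(Q)$, let $m_\eta(y)$ be the Lebesgue mean of $(Fw)(y,\cdot)$ over $S_\eta(y)$, or $0$ if this set is null. By dominated convergence,
\[
\lim_{N\to\infty}\int_LF\phi_{\eta,N}\,w\d\lambda=\int_{U^0}m_\eta(y)\d y .
\]
The discontinuity set of $w$ is a Borel set. So, by the hypothesis and Fubini's theorem, $w$ is continuous at $(y,z^0)$ for almost all $y$. By~\eqref{eq:S}, $m_\eta(y)\to(Fw)(y,z^0)$ for almost all $y\in A$, while $m_\eta(y)\to0$ on $U^0\setminus L^0$. Since the $m_\eta$ are uniformly bounded,
\[
\lim_{\eta\to0}\lim_{N\to\infty}\int_LF\phi_{\eta,N}\,w\d\lambda=\int_AF(y,z^0)\,w(y,z^0)\d y\qquad(F\in C(Q)).
\]
Dividing by the same expression with $F=1$, we see that the probability measure on $A\times\{z^0\}$ with density proportional to $w(\cdot,z^0)$ belongs to $\mathcal P^-(L)$. Reversing the order exchanges $L$ and $U$ but leaves $I$, $z^0$ and $A$ unchanged. So this measure also belongs to $\mathcal P^+(U)$, and Proposition~\ref{prop:dual} completes the proof.
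\end{proof}

For example, if $B$ is a closed Euclidean ball in the interior of $Q$, then $w=1+\chi_B$ preserves continuity. For this weight, $\delta_i(r)\ge\log2$ for all $r>0$, as one sees by placing $x+te_i$ inside $B$ and the other three points of~\eqref{eq:defect} outside. So the equivalence of (i) and (iv) in Theorem~\ref{thm:regulated} does not extend to all weights. For general weights, we know no necessary and sufficient condition more explicit than Proposition~\ref{prop:dual}.

\end{document}
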